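# Beyond Bounded Degree: Learning Dense Quantum Hamiltonians from Gibbs States at Any Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning a $k$-local Hamiltonian on $n$ qubits from copies of its Gibbs state. At low temperature, the known polynomial-time algorithms need an interaction graph that is given in advance and has bounded degree. We remove both requirements. Our algorithm recovers all coefficients to accuracy $\varepsilon$ from $\mathrm{poly}(n)/\varepsilon^2$ copies, in polynomial time, whenever the energy injected by a local Pauli operator has a polynomially bounded exponential moment. We prove that this condition holds at every fixed temperature for two classes of dense models. The first consists of all Hamiltonians with bounded total interaction strength per qubit. The second consists of typical mean-field quantum spin glasses, including the transverse-field Sherrington–Kirkpatrick model. For the first class, we also show that structure learning at fixed accuracy is possible with $O(\log n)$ copies, single-qubit measurements, and $n^{O(k)}$ classical time.

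## 1 Introduction

Estimating the interactions of a graphical model from equilibrium samples is a basic problem in learning theory. Its quantum counterpart asks for the coefficients of a local Hamiltonian $G$, given copies of the Gibbs state $\rho\propto e^{-G}$. The problem arises in training quantum Boltzmann machines and in characterizing quantum simulators. It is hardest at low temperature, where correlations need not decay and the partition function can be intractable.

Anshu et al. [AAKS21] showed that polynomially many copies suffice on lattices, but their estimator is not efficient. Haah, Kothari and Tang [HKT24] gave an optimal algorithm at high temperature. Bakshi et al. [BLMT24] obtained polynomial time at every fixed temperature, and Narayanan [Nar24] improved the temperature dependence. Chen, Anshu and Nguyen [CAN25] reduced the number of copies to logarithmic in $n$. Recent work on lattices covers metastable states [WYC26] and attains the optimal exponential order in the inverse temperature [Yan26].

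**Bounded degree and dense interactions:** All of these algorithms assume a known list of terms, in which each qubit appears a bounded number of times. Lewis, Tang and Wright [LTW26] learn an unknown graph, but still at bounded degree, and only at high temperature. Bluhm et al. [Blu+26] learn arbitrary $k$-local Gibbs states in trace distance, but not in polynomial time. The efficient methods thus exclude power-law interactions, mean-field models and spin glasses.

The classical theory has no such restriction. After the bounded-degree results of Bresler [Bre15] and Vuffray et al. [VMLC16], Klivans and Meka [KM17] showed that a bound on the total interaction strength at each site is enough. Chandrasekaran and Klivans [CK25] went on to learn spin glasses at low temperature, where even this strength diverges with $n$. Both arguments regress one spin on the others, using the explicit form of its conditional law. No such formula is available for non-commuting terms. This leaves a natural question: *can dense quantum Hamiltonians be learned in polynomial time at every fixed temperature?*

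**Scoring the residual:** We answer this question affirmatively in both settings. Our learner keeps a guess $H$, and uses the dynamics of $H$ to filter a single-qubit operator. Measurements built from the filtered operator yield a score vector. The inner product of this vector with the residual $H-G$ is a weighted squared norm of a holomorphic function. Complex interpolation then converts a small value of this norm into small coefficients of the residual. No step truncates the system to a neighborhood in the interaction graph.

**Our contributions:** Theorem 1 gives an efficient learner, with the optimal $\varepsilon^{-2}$ dependence, for every Gibbs state that is stable under local Pauli operators. Theorem 2 proves stability at every fixed temperature, both for Hamiltonians of bounded local strength and for quantum spin glasses. Theorem 3 shows that, under bounded local strength, structure learning needs only logarithmically many copies and single-qubit measurements. To our knowledge, these are the first polynomial-time guarantees for non-commuting Hamiltonians of unbounded degree at low temperature.

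**Paper organization:** Section 2 sets up the problem and defines the score. Section 3 states the three theorems, and Section 4 proves them. Section 5 lists what remains open. Three auxiliary results are proved in the appendices.

## 2 Problem and method formulation

### 2.1 Gibbs states and local Hamiltonians

Fix $2\le k\le n$. Let $\mathcal P$ be the set of Pauli strings of weight between $1$ and $k$, and let $M=|\mathcal P|\le(4n)^k$. Let $\mathcal A$ be the set of $3n$ strings of weight one. We write $g,h,v\in\mathbb R^{\mathcal P}$ for coefficient vectors and $G,H,V$ for the associated operators, so that $G=\sum_P g_PP$. The learner receives independent copies of
$$\rho=e^{-G}/Z(G),\qquad Z(G)=\operatorname{tr}e^{-G},$$
and is not told which coefficients are non-zero. The inverse temperature is absorbed into $G$.

We use $\|\cdot\|$ for the operator norm, and $\|\cdot\|_2$ for the Hilbert–Schmidt or Euclidean norm. Running times count two-qubit gates, arithmetic operations, and draws from fixed one-dimensional densities. Constants hidden by $O(\cdot)$ are universal.

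**Local strength:** The quantum analogue of the width in [KM17] is
$$\|g\|_{\rm loc}=\max_{i}\sum_{P:\ i\in\operatorname{supp}P}|g_P|.$$
A bound $\|g\|_{\rm loc}\le\beta$ fixes the temperature scale, but allows every qubit to interact with every other.

**Stability:** For $\alpha\in(0,1/2]$ and $D\ge1$, we call $\rho$ *$(\alpha,D)$-stable* if
$$\|\rho^{-\alpha}U\rho^{1/2+\alpha}\|_2\le D\qquad\text{for all }U\in\mathcal P. \tag{1}$$
To interpret this condition, measure the energy of $\rho$, apply $U$, and measure the energy again. If $\Delta$ is the increase, then the square of the left side equals $\mathbb E e^{2\alpha\Delta}$.

**Effective coefficients:** Write $Q\succeq P$ if $Q\in\mathcal P$ agrees with $P$ on the support of $P$. Define the linear functional
$$\varphi_P(h)=\sum_{Q\succeq P}h_Q\operatorname{tr}(\rho PQ).$$
We call $P$ *maximal* if $g_Q=0$ for every $Q\succeq P$ other than $P$. In that case $\varphi_P(g)=g_P$. Every string of weight $k$ is maximal.

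### 2.2 Filtered scores

Fix a guess $h$ and an operator $A\in\mathcal A$. Let $L=[H,\cdot\,]$, and let $A(z)=e^{izH}Ae^{-izH}$ for $z\in\mathbb C$. Given $c>0$ and an integer $r$ with $cr>1/4$, define
$$a(z)=\cosh(cL)^{-r}A(z),\qquad b(t)=a(t+i/4).$$
The function $a$ is entire, is bounded on horizontal strips, and satisfies $a(z)^\dagger=a(\bar z)$.

Let $\gamma$ be the standard Gaussian density. Let $\xi$ have density $f(x)=1/(2\cosh(\pi x/2))$, whose characteristic function is $1/\cosh$. Define the entire function $m(z)=\mathbb E\,\gamma(z-\xi/4)$. The *score* $s_A(h)\in\mathbb R^{\mathcal P}$ has entries
$$s_A(h)_P=\operatorname{Re}\int_{\mathbb R}m(t-i/4)\operatorname{tr}\big(\rho\,[P,b(t)^\dagger]\,b(t)\big)\,dt .$$
Throughout the paper, we write
$$v=h-g,\qquad \Lambda_A(h)=\langle v,s_A(h)\rangle,\qquad Y(z)=[V,a(z)],\qquad F(z)=\rho^{1/4+iz}\,Y(z)\,\rho^{1/4-iz}.$$

> **Proposition 1.** For all $g$ and $h$,
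> $$\Lambda_A(h)=\int_{-1/4}^{1/4}\int_{\mathbb R}\operatorname{Re}m(t+iu)\,\|F(t+iu)\|_2^2\,dt\,du\ \ge0. \tag{2}$$
> Moreover, there is a universal constant $C$ such that, for $t\in\mathbb R$ and $|u|<1/4$,
> $$\|F(t+iu)\|_2\le C\,(1/4-|u|)^{-3/2}\,e^{\pi|t|}\sqrt{\Lambda_A(h)}. \tag{3}$$

The proof is in Appendix A. Although the filter distorts $A$, the function $F$ is proportional to the residual, so the distortion introduces no additive error.

**Estimation from one copy:** For real $x$ and $|y|<1$, a contour shift gives
$$e^{-yx}/\cosh x=\int e^{ixt}f(t-iy)\,dt,\qquad |f(t-iy)|\le \frac{f(t)}{\cos(\pi y/2)}\le\frac{f(t)}{1-|y|}.$$
Let $\xi_1,\dots,\xi_r$ be independent copies of $\xi$. Put $\nu=c\sum_j\xi_j$ and $w_y=\prod_jf(\xi_j-iy)/f(\xi_j)$. Applying the formula $r$ times with $x=cL$ yields
$$a(z+icry)=\mathbb E\big[w_y\,A(z+\nu)\big],\qquad |w_y|\le(1-|y|)^{-r}. \tag{4}$$

Now take $y=1/(4cr)$ and $W=(1-y)^{-r}$. Draw two independent copies $(w,\nu)$ and $(w',\nu')$ of $(w_y,\nu)$. Independently, draw $\xi$ and a standard Gaussian $\Gamma$. With $\tau=\Gamma+\xi/4$ and $\omega=e^{i\Gamma/4+1/32}\,\bar w w'$, we have
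$$s_A(h)_P=\mathbb E\operatorname{Re}\Big[\omega\operatorname{tr}\big(\rho\,[P,A(\tau+\nu)]\,A(\tau+\nu')\big)\Big]. \tag{5}$$
The operator multiplying $\rho$ is a difference of two unitaries. Choose one of them at random, run a Hadamard test with the corresponding phase $\pm\omega/|\omega|$, and multiply the outcome by $2|\omega|$. This *one-copy estimate* is unbiased for $s_A(h)_P$, and is bounded by $3W^2$. It uses time evolution under the known guess $H$ only.

> **Score descent.** Given a closed convex set $\Theta$ containing $0$ and $g$, start from $h^1=0$. For $t=1,\dots,T$, form a random score estimate $\hat s^t$ at $h^t$, and set
> $$h^{t+1}=\operatorname{Proj}_\Theta(h^t-\eta_t\hat s^t). \tag{6}$$

The proofs specify the filter, the estimates and the stepsizes.

**Connection to Gibbs samplers:** Up to sign, the score is the drift of $P$ under a detailed-balance Lindbladian of the kind constructed in [CKG23, DLL25]. Score descent is thus a quantum relative of contrastive divergence [Hin02] and interaction screening [VMLC16]. The quantity $\Lambda_A$ is an entropy production [Spo78], and equation (2) is a version of the Fisher information identity of Bergamaschi, Chen and Vazirani [BCV25]. Yang [Yan26] combines a stationarity test with projected stochastic gradient descent on lattices. Identifying coefficients through local unitaries, single-site commutators and Hölder-type bounds goes back to [AAKS21, CAN25, CR25]. Our contributions are the degree-free lower bounds on $\Lambda_A$, the stability of spin glasses, and the resulting algorithms for dense models.

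## 3 Main results

We first give a general guarantee, then verify its hypothesis for dense models, and finally turn to structure learning.

### 3.1 Efficient learning of stable states

> **Theorem 1.** Suppose that $\|g\|_\infty\le K$ for some $K\ge1$, and that $\rho$ is $(\alpha,D)$-stable. Given these parameters and $\varepsilon\in(0,1)$, there is a quantum algorithm that measures
> $$T=\frac{(n^kKD)^{O(1/\alpha)}}{\varepsilon^2}$$
> copies of $\rho$ one at a time, runs in time $\mathrm{poly}(T)$, and returns $\hat g$ with $\|\hat g-g\|_2\le\varepsilon$ with probability at least $3/4$.

The proof is in Section 4.1. Stability is required only of the true state, and the guesses range over a whole cube. The factor $\varepsilon^{-2}$ is already necessary for one classical spin.

The theorem also learns the state. The symmetrized relative entropy between the Gibbs states of $G$ and $H$ is $\operatorname{tr}[(\rho_G-\rho_H)V]$. Pinsker's inequality therefore bounds their trace-norm distance by $\|V\|\le\sqrt M\|v\|_2$.

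### 3.2 Long-range models and spin glasses

Our model of a spin glass is a finite sum $G=\sum_\ell J_\ell O_\ell$ with independent real couplings $J_\ell$. Each $O_\ell$ is a fixed real combination of strings in $\mathcal P$ that share a support $S_\ell$, with absolute coefficients summing to at most one. We assume that
$$\max_i\sum_{\ell:\ i\in S_\ell}\psi_\ell\le B,\qquad\text{where}\quad\psi_\ell=\log\sum_{p\ge0}\frac{2^p\,|\mathbb EJ_\ell^p|}{p!}. \tag{7}$$
A deterministic coupling has $\psi_\ell=2|J_\ell|$. A centered Gaussian or Rademacher coupling of variance $\sigma^2$ has $\psi_\ell\le2\sigma^2$.

For example, consider the transverse-field Sherrington–Kirkpatrick model
$$G=\sum_{i<j}J_{ij}Z_iZ_j+\beta'\sum_iX_i,\qquad J_{ij}\sim N(0,\beta^2/n).$$
It satisfies condition (7) with $B=2\beta^2+2|\beta'|$, although its local strength is of order $\sqrt n$. The condition also covers the mean-field Heisenberg spin glass, and sums of all weight-$k$ strings with centered Gaussian couplings of variance $\beta^2/n^{k-1}$.

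> **Theorem 2 (Stability at every temperature).**
>
> (a) If $\|g\|_{\rm loc}\le\beta$, then $\rho$ is $(1/(2\kappa),\,2^k)$-stable, where $\kappa=\lceil2k\beta\rceil$.
>
> (b) Under condition (7), let $\alpha=e^{-kB/2}/4$. Then
> $$\mathbb E\,\|\rho^{-\alpha}U\rho^{1/2+\alpha}\|_2^2\le e^{kB}\qquad\text{for every }U\in\mathcal P.$$

> **Corollary 1.** All coefficients can be learned to Euclidean error $\varepsilon$, with probability at least $3/4$ and in time polynomial in the number of copies, from:
>
> (a) $(\beta n)^{O(k^2\beta)}/\varepsilon^2$ copies, for every $G$ with $\|g\|_{\rm loc}\le\beta$, where $\beta\ge1$;
>
> (b) $n^{C(k,B)}/\varepsilon^2$ copies under condition (7), outside an event of probability at most $1/n$ over the couplings.

Both results are proved in Section 4.2. Part (b) holds for every $B$, including values in the glassy phase.

### 3.3 Structure learning from logarithmically many copies

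The exponents in Corollary 1 grow as the temperature falls. For the effective coefficients, we obtain bounds whose exponent in $n$ is independent of the temperature.

> **Theorem 3.** Suppose that $\|g\|_{\rm loc}\le\beta$ with $\beta\ge1$, and let $\varepsilon,\delta\in(0,1/2)$. Let $C$ denote a constant depending only on $(k,\beta)$. With probability at least $1-\delta$, one can compute numbers $\hat\varphi_P$ satisfying
> $$\max_{P\in\mathcal P}|\hat\varphi_P-\varphi_P(g)|\le\varepsilon$$
> in either of the following ways.
>
> (a) A quantum algorithm uses $C\,n^{2k+2}\,\varepsilon^{-O(k\beta)}\log(n/\delta)$ copies, and time polynomial in this number.
>
> (b) An algorithm measures each qubit of $C_\varepsilon\log(n/\delta)$ copies in a random Pauli basis, and then uses $C_\varepsilon\,n^{O(k)}\log^2(1/\delta)$ classical time. Here $C_\varepsilon=\exp\big(C\varepsilon^{-O(k^2\beta^2)}\big)$.

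The proof is in Section 4.3. When $k=2$, the theorem estimates every two-qubit coupling.

**Recovery of the interaction graph:** Join two qubits if some non-zero term acts on both. Following [KM17], suppose that every edge lies in the support of a maximal string with $|g_P|\ge3\varepsilon$. If the support of $P$ contains a non-edge, then $\varphi_P(g)=0$. Joining all pairs in the supports of strings with $|\hat\varphi_P|>\varepsilon$ therefore recovers the graph exactly. Logarithmic dependence on $n$ is necessary even for classical Ising models [SW12].

## 4 Proofs

In addition to Proposition 1, we use two elementary lemmas, which are proved in Appendices B and C.

> **Lemma 1 (Extraction of coefficients).** Let $v\in\mathbb R^{\mathcal P}$.
>
> (a) If $A\in\mathcal A$ anticommutes with $P\in\mathcal P$, then
> $$|\varphi_P(v)|\le\tfrac12\max_{U,U'\in\mathcal P\cup\{I\}}\big|\operatorname{tr}(\rho\,U[V,A]U')\big|.$$
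> (b) We have $\|v\|_\infty\le(6n)^{k-1}\max_P|\varphi_P(v)|$.

Define $\operatorname{Lip}(X)=\sum_{i=1}^n\max_\sigma\|[\sigma,X]\|$, where $\sigma$ ranges over the three Pauli operators on qubit $i$. The Leibniz rule gives
$$\|[V,X]\|\le\|v\|_{\rm loc}\operatorname{Lip}(X). \tag{8}$$

> **Lemma 2 (Locality).** Let $\|h\|_{\rm loc}\le\beta$, $\kappa=\lceil2k\beta\rceil$, and $A\in\mathcal A$.
>
> (a) One can sample, in time $\mathrm{poly}(j,M)$, a random operator with mean $L^jA/j!$. It is a Pauli string of weight at most $(j+1)k$, multiplied by a scalar of modulus at most $\kappa^j$.
>
> (b) If $|\operatorname{Im}z|\le1/(2\kappa)$, then $\|A(z)\|\le2$ and $\operatorname{Lip}(A(z))\le8k\,e^{\kappa|\operatorname{Re}z|}$.

### 4.1 Proof of Theorem 1

In this proof, $C$ denotes a universal constant that may change between occurrences. Set
$$\Theta=[-K,K]^{\mathcal P},\qquad N=8K(6n)^k,\qquad r=1,\qquad c=\tfrac14+\tfrac1N .$$
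Then $\|H\|,\|G\|\le N/8$ for $h\in\Theta$, and $W=cN\le N/3$. The main step is to show that
$$\sum_{A\in\mathcal A}\Lambda_A(h)\ge\mu\|h-g\|_2^2\quad\text{for all }h\in\Theta,\qquad\text{where }\mu=(ND)^{-C/\alpha}. \tag{9}$$

We first deduce the theorem from this bound. At step $t$, choose $(A,P)$ uniformly from $\mathcal A\times\mathcal P$. Let $\hat s^t$ contain the one-copy estimate of $s_A(h^t)_P$ in coordinate $P$, and zeros elsewhere. Then $\|\hat s^t\|_2\le N^2$. Put $\mu'=\mu/(3nM)$ and $\eta_t=1/(\mu't)$. Since projections are non-expansive, the bound (9) gives
$$\mathbb E\|h^{t+1}-g\|_2^2\le\Big(1-\frac2t\Big)\mathbb E\|h^t-g\|_2^2+\frac{N^4}{\mu'^2t^2}.$$
Induction yields $\mathbb E\|h^{T+1}-g\|_2^2\le N^4/(\mu'^2T)$. With $T=\lceil10N^4/(\mu'\varepsilon)^2\rceil$, Markov's inequality bounds the failure probability by $1/10$.

The evolution times in equation (5) have exponential tails. Hence all of them are $O(\log T)$, except with probability $1/20$. Product formulas [Llo96] implement each test to diamond-norm error $1/(20T)$ with $\mathrm{poly}(T)$ gates. This changes the law of the output by at most $1/20$, so the total failure probability is below $1/4$.

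**Proof of the bound (9):** Assume that $v\ne0$, fix $A$, and let $X=Y(ic)$. Since $A=\frac12\big(a(ic)+a(-ic)\big)$ and $Y(z)^\dagger=-Y(\bar z)$, we have
$$[V,A]=\tfrac12(X-X^\dagger). \tag{10}$$

We first show that $X$ is small on $\rho$. Consider $z=t+i(1/4+d)$ with $-1/N\le d\le3/N$. Then $a(z)=e^{-dH}b(t)e^{dH}$, so that
$$\|a(z)\|\le e^{3/4}W\le N,\qquad\|Y(z)\|\le2N\|V\|.$$
Moreover, $\|F(z)\|_2=\|e^{dG}\,Y(z)\rho^{1/2}\,e^{-dG}\|_2$, which is within a factor $e^{3/4}$ of $\|Y(z)\rho^{1/2}\|_2$.

On the line $d=3/N$, the function $e^{-z^2}F(z)$ therefore has Hilbert–Schmidt norm at most $CN\|V\|$. On the line $d=-1/N$, its norm is at most $CN^{3/2}\sqrt{\Lambda_A}$ by inequality (3). The point $ic$ lies midway between these lines. The three-lines theorem gives
$$\|X\rho^{1/2}\|_2^2\le CN^{5/2}\|V\|\sqrt{\Lambda_A}.$$
The operator $\Pi=X^\dagger X/(2N\|V\|)^2$ thus satisfies $0\le\Pi\le I$ and
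$$\operatorname{tr}(\rho\Pi)\le\big(CN\Lambda_A/\|V\|^2\big)^{1/2}.$$

Next we transfer this bound to $\sigma=U'\rho U'$, where $U'\in\mathcal P\cup\{I\}$. Stability says that $\operatorname{tr}(\sigma^{1+2\alpha}\rho^{-2\alpha})\le D^2$. For $p\in(1,2]$, the functional $\operatorname{tr}(\sigma^p\rho^{1-p})$ does not increase under quantum channels [Pet86]. Applying this fact to the measurement $\{\Pi,I-\Pi\}$ gives
$$\operatorname{tr}(\sigma\Pi)^{1+2\alpha}\le D^2\operatorname{tr}(\rho\Pi)^{2\alpha},\qquad\text{and hence}\qquad\operatorname{tr}(\sigma\Pi)\le D^2\operatorname{tr}(\rho\Pi)^{\alpha}.$$
For $U\in\mathcal P\cup\{I\}$, the Cauchy–Schwarz inequality now yields
$$|\operatorname{tr}(\rho UXU')|\le\|XU'\rho^{1/2}\|_2\le2ND\|V\|\big(CN\Lambda_A/\|V\|^2\big)^{\alpha/4}.$$
The same bound holds for $X^\dagger$, by complex conjugation and exchange of $U$ and $U'$. By equation (10), it also holds for $[V,A]$.

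Every $P$ anticommutes with some $A$, and every $\Lambda_A$ is non-negative. Writing $\Lambda=\sum_A\Lambda_A$, we conclude from Lemma 1 that
$$\|V\|\le M(6n)^{k-1}\max_P|\varphi_P(v)|\le N^3D\|V\|\big(CN\Lambda/\|V\|^2\big)^{\alpha/4}.$$
Thus $\Lambda\ge\|V\|^2/\big(CN(N^3D)^{4/\alpha}\big)$. Since $\|V\|\ge\|v\|_2$, the bound (9) follows. ∎

### 4.2 Proof of Theorem 2 and Corollary 1

For part (a), write $U$ as a product of at most $k$ single-qubit Pauli operators. Applying Lemma 2(b) to each factor, with $h=g$, gives $\|\rho^{-\alpha}U\rho^\alpha\|\le2^k$ for $\alpha=1/(2\kappa)$. Since $\|\rho^{1/2}\|_2=1$, stability follows.

For part (b), we use a cavity argument, which requires a stronger statement. Define $\varsigma(x)=1$ on $[0,\frac12+\alpha]$ and $\varsigma(x)=-1$ on $(\frac12+\alpha,\frac12+2\alpha]$. A *word* is a finite list of Pauli strings placed at positions in $[0,\frac12+2\alpha]$. Given a word, solve
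$$\Psi'(x)=-\varsigma(x)\,G\,\Psi(x),\qquad\Psi(0)=I,$$
multiplying on the left by each string when its position is reached. Let $\Psi_G$ be the final value. Call a string *late* if its position exceeds $1/2$. The *size* of the word is the number of qubits on which some late string acts.

We claim that, for every model satisfying condition (7) and every deterministic word of size $j$,
$$\mathbb E\big[\|\Psi_G\|_2^2/Z(G)\big]\le e^{Bj}. \tag{11}$$
The word consisting of $U$ at position $\frac12+\alpha$ has $\Psi_G=e^{\alpha G}Ue^{-(1/2+\alpha)G}$. Hence the claim implies part (b).

**Proof of the bound (11):** We induct on the number of qubits, with the bound $k$ on the size of supports held fixed. If $j=0$, the evolutions after position $1/2$ cancel. Then $\Psi_G$ is a product of unitaries and factors $e^{-t_pG}$, where $t_p\ge0$ and $\sum_pt_p=1/2$. Hölder's inequality for Schatten norms gives $\|\Psi_G\|_2\le Z(G)^{1/2}$. This also covers the system with no qubits.

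Now let $j\ge1$, and let $S$ be the set of qubits touched by late strings. Write $G=I_S\otimes G_0+G_1$, where $G_1$ contains the terms whose supports meet $S$. The operator $G_1$ has mean zero in the Gibbs state of $I_S\otimes G_0$. The Peierls–Bogoliubov inequality therefore gives
$$Z(G)\ge2^jZ(G_0).$$
It thus suffices to bound $\Psi_G$ in the Hilbert norm $\|X\|_*=\big(\mathbb E[\|X\|_2^2/(2^jZ(G_0))]\big)^{1/2}$.

Expanding in $G_1$ by Duhamel's formula gives
$$\Psi_G=\sum_{p\ge0}\ \sum_{\ell_1,\dots,\ell_p}J_{\ell_1}\cdots J_{\ell_p}\,\Psi_{\ell_1\dots\ell_p},$$
where the indices range over the terms of $G_1$. The operator $\Psi_{\ell_1\dots\ell_p}$ depends only on $G_0$. It is a signed integral, over $p$ ordered positions, of the evolution under $I_S\otimes G_0$ with $O_{\ell_1},\dots,O_{\ell_p}$ inserted into the word.

Expand each inserted operator into Pauli strings. Each resulting evolution is the tensor product of a unitary on $S$ with the evolution of a word under $G_0$. The original late strings act trivially outside $S$. Hence the size of this new word is at most $k$ times the number of newly inserted late strings.

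By the induction hypothesis, a new insertion contributes a factor $e^{kB/2}$ to the bound on $\|\cdot\|_*$ if it is late, and a factor one otherwise. Integrating over the ordered positions and using our choice of $\alpha$, we obtain
$$\|\Psi_{\ell_1\dots\ell_p}\|_*\le\frac{\big(\frac12+2\alpha e^{kB/2}\big)^p}{p!}=\frac1{p!}.$$
The couplings in $G_1$ are independent of each other and of $G_0$. Expanding the square and applying the Cauchy–Schwarz inequality gives
$$\|\Psi_G\|_*^2\le\sum_{p,p'\ge0}\frac1{p!\,p'!}\sum_{\ell_1,\dots,\ell_{p+p'}}\big|\mathbb E\,J_{\ell_1}\cdots J_{\ell_{p+p'}}\big|=\prod_{\ell:\ S_\ell\cap S\ne\emptyset}e^{\psi_\ell}\le e^{Bj}.$$
The equality is the multinomial theorem. To justify the interchange of sums and expectations, repeat the calculation with $|J_\ell|$ in place of $J_\ell$. The result is finite because $\mathbb Ee^{2|J_\ell|}\le2\,\mathbb E\cosh(2J_\ell)\le2e^{\psi_\ell}$. ∎

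**Proof of Corollary 1:** Part (a) follows from Theorems 1 and 2(a) with $K=\beta$. For part (b), independence and condition (7) give $\mathbb Ee^{\pm2g_P}\le e^B$. Set
$$K=\tfrac12\log(4nMe^B),\qquad D^2=2nMe^{kB}.$$
Apply Markov's inequality and a union bound to these moments and to those of Theorem 2(b). With probability at least $1-1/n$, we have $\|g\|_\infty\le K$ and $\rho$ is $(\alpha,D)$-stable. Theorem 1 then applies. ∎

### 4.3 Proof of Theorem 3

From here on, $C$ may depend on $(k,\beta)$. Set
$$\Theta=\{h:\|h\|_{\rm loc}\le\beta\},\qquad\kappa=\lceil2k\beta\rceil,\qquad r=2\kappa,\qquad c=1/r,\qquad\theta=\frac1{4\kappa+1}.$$
With this filter, $W\le C$ and $\mathbb Ee^{2\kappa|\nu|}\le(\mathbb Ee^{|\xi|})^r\le C$. We need two further lemmas.

> **Lemma 3.** If $h\in\Theta$ and $A\in\mathcal A$ anticommutes with $P$, then
> $$|\varphi_P(h)-\varphi_P(g)|\le C\Lambda_A(h)^{\theta/2}.$$

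> **Lemma 4.** For $\lambda\in(0,1/2)$, there is an integer $q\le C\lambda^{-O(\kappa)}$ with the following property. Measure $e^{Cq}\log(n/\delta)$ copies in random single-qubit Pauli bases. With probability at least $1-\delta/2$, the records are such that:
>
> (i) they give estimates $\hat\rho(Q)$ of $\operatorname{tr}(\rho Q)$ with error at most $\lambda$, for all $Q\in\mathcal P$;
>
> (ii) for every $h\in\Theta$ and $A\in\mathcal A$, a classical randomized procedure outputs, in time $e^{Cq}n^{O(k)}\log(1/\delta)$, a vector $\hat s$ with
> $$\|\hat s\|_\infty\le e^{Cq},\qquad|\langle h-g,\mathbb E\hat s\rangle-\Lambda_A(h)|\le\lambda,$$
> where the expectation is over the procedure's own randomness.

We first use the lemmas to prove the theorem. Run the iteration (6) *separately for each* $A\in\mathcal A$, so that the biases of different scores do not accumulate. For part (a), form $\hat s^t$ from one-copy estimates of all $M$ entries of $s_A(h^t)$. For part (b), use Lemma 4, conditionally on good records. In either case $\|\hat s^t\|_\infty\le R$, where $R=C$ or $R=e^{Cq}$ respectively.

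Since $\|g\|_2^2\le n\beta^2$, the constant stepsize $\eta=\beta\sqrt n/(R\sqrt{MT})$ gives the usual regret bound
$$\sum_{t=1}^T\langle h^t-g,\hat s^t\rangle\le\frac{n\beta^2}{2\eta}+\frac{\eta TMR^2}2=\beta R\sqrt{nMT}.$$
Each summand is at most $2n\beta R$ in absolute value, and has conditional mean at least $\Lambda_A(h^t)-\lambda$. Take $T=\lceil CnMR^2\lambda^{-2}\log(n/\delta)\rceil$. By Azuma's inequality, with probability at least $1-\delta/2$, all $3n$ runs satisfy
$$\frac1T\sum_{t=1}^T\Lambda_A(h^t)\le3\lambda.$$

Given $P$, choose an $A$ that anticommutes with it, and let $\bar h$ be the average iterate of that run. Output
$$\hat\varphi_P=\sum_{Q\succeq P}\bar h_Q\,\hat\rho(PQ),\qquad\text{where }\hat\rho(I)=1.$$
In part (a), the estimates $\hat\rho$ come from direct measurements on $CM\lambda^{-2}\log(n/\delta)$ further copies. Linearity of $\varphi_P$, Lemma 3 and Jensen's inequality give
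$$|\hat\varphi_P-\varphi_P(g)|\le\beta\lambda+C(3\lambda)^{\theta/2}.$$
This is at most $\varepsilon$ for $\lambda=(\varepsilon/C)^{8\kappa+2}$.

Substituting this value yields the stated numbers of copies. Projection onto $\Theta$ is a convex quadratic program of size polynomial in $M$. The quantum tests are implemented as in Section 4.1, with total error a small multiple of $\delta$. Adjusting constants completes the proof. ∎

#### 4.3.1 Proof of Lemma 3

Let $y_*=1+1/(4\kappa)$, so that $\theta=1-1/y_*$. Every number in $[-y_*,y_*]$ can be written as $y+y'$ with $|y|\le1-1/(4\kappa)$ and $|y'|\le1/(2\kappa)$. Equation (4), Lemma 2(b) and inequality (8) therefore give
$$\|Y(z)\|\le Ce^{\kappa|\operatorname{Re}z|}\qquad\text{for }|\operatorname{Im}z|\le y_*. \tag{12}$$

Fix $y\in[-1,1]$ and $U,U'\in\mathcal P\cup\{I\}$. Define
$$\tilde U=\rho^{\theta/4}U\rho^{-\theta/4},\qquad\tilde U'=\rho^{-\theta/4}U'\rho^{\theta/4}.$$
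Since $\theta/4\le1/(2\kappa)$, Lemma 2(b) applied to $G$ shows that both operators have norm at most $2^k$. On the strip $0\le\operatorname{Im}z\le y_*$, consider the bounded holomorphic function
$$\Phi(z)=e^{-z^2}\operatorname{tr}\Big(\tilde U\,\rho^{p(z)}\,Y(yz)\,\rho^{p(z)}\,\tilde U'\,\rho^{1-2p(z)}\Big),\qquad p(z)=\frac14+\frac{iz}{4y_*}.$$

On the real axis, $\operatorname{Re}p=1/4$. The Cauchy–Schwarz inequality and the bound (3) give
$$|\Phi(t)|\le4^ke^{-t^2}\|F(yt)\|_2\le C\sqrt{\Lambda_A}.$$
On the upper boundary, $\operatorname{Re}p=0$. There $\rho^{p}$ is unitary and $\rho^{1-2p}$ has trace norm one, so the bound (12) gives $|\Phi|\le C$.

Finally, $p(i)=\theta/4$, which implies $\Phi(i)=e\operatorname{tr}(\rho\,UY(iy)U')$. The three-lines theorem yields
$$|\operatorname{tr}(\rho\,UY(iy)U')|\le C\Lambda_A^{\theta/2}.$$
Expanding $\cosh(L/r)^r$ by the binomial theorem shows that
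$$[V,A]=2^{-r}\sum_{j=0}^r\binom rj\,Y\big(i(1-2j/r)\big).$$
Hence the same bound holds with $[V,A]$ in place of $Y(iy)$, and Lemma 1(a) completes the proof. ∎

#### 4.3.2 Proof of Lemma 4

We modify the representation (5) in four steps. Each step changes its inner product with $v$ by at most $\lambda/4$.

**Step 1: Truncation of $\tau$.** Let $z_t=\operatorname{tr}(\rho[V,b(t)^\dagger]b(t))$. The bound (12) gives $|z_t|\le Ce^{\kappa|t|}$, which by itself is too weak for the tails of $m$. However, $G$ commutes with $\rho$, and so
$$\operatorname{Im}z_t=\tfrac1{2i}\operatorname{tr}\big(\rho[V,b(t)^\dagger b(t)]\big)=\tfrac1{2i}\operatorname{tr}\big(\rho[H,b(t)^\dagger b(t)]\big).$$
Equation (4) gives $\|b(t)\|\le W$ and $\|[H,b(t)]\|\le2\beta W$. Hence $|\operatorname{Im}z_t|\le C$. By the properties (13) of $m$, proved in Appendix A,
$$|\operatorname{Re}(m(t-i/4)z_t)|\le C\gamma(t)e^{\kappa|t|}+Ce^{-|t|}\le Ce^{-|t|}.$$
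We may therefore output zero whenever $|\tau|>T_1$, where $T_1=\log(C/\lambda)$.

**Step 2: Truncation of $\nu$ and $\nu'$.** For $|\tau|\le T_1$, Lemma 2(b) gives $\|[V,A(\tau+\nu)]\|\le Ce^{\kappa(T_1+|\nu|)}$. Since $\mathbb Ee^{2\kappa|\nu|}\le C$, the event $\max(|\nu|,|\nu'|)>2T_1$ contributes at most $Ce^{-\kappa T_1}\le\lambda/4$. We output zero on this event as well. All remaining evolution times $x$ satisfy $|x|\le3T_1$.

**Step 3: Polynomial approximation.** We use analytic continuation, as in [WA23]. The function $\chi(\zeta)=\frac2{\pi\kappa}\operatorname{artanh}\zeta$ maps the unit disc onto the strip $|\operatorname{Im}z|<1/(2\kappa)$. It satisfies $e^{\kappa|\operatorname{Re}\chi(\zeta)|}\le2/(1-|\zeta|)$. Write
$$A(\chi(\zeta))=\sum_{j\ge0}A_j\zeta^j,\qquad A_j=\sum_{l\le j}\chi_{jl}\frac{(iL)^lA}{l!},$$
where $\chi_{jl}\ge0$ is the coefficient of $\zeta^j$ in $\chi^l$. Lemma 2(b) and Cauchy's estimate on the circle of radius $j/(j+1)$ give
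$$\|A_j\|+\operatorname{Lip}(A_j)\le C(j+1).$$

For $|x|\le3T_1$, put $\zeta=\tanh(\pi\kappa x/2)$. Then $\chi(\zeta)=x$ and $1-|\zeta|\ge e^{-3\pi\kappa T_1}$. Let $\tilde A(x)=\sum_{j\le q}A_j\zeta^j$. Its error in the norm $\|\cdot\|+\operatorname{Lip}$ is at most
$$C(1-|\zeta|)^{-2}e^{-q(1-|\zeta|)/2}.$$
We can choose $q$ with $\log(1/\lambda)\le q\le C\lambda^{-O(\kappa)}$ so that this error is at most $\lambda e^{-3\kappa T_1}/C$. By inequality (8) and Lemma 2(b), we may then replace both evolved operators in equation (5) by their approximations.

Since $\kappa\chi(1/2)\le1/2$, we have
$$\sum_l\chi_{jl}\kappa^l\le\frac{2^j}{1-\kappa\chi(1/2)}\le2^{j+1}.$$
Lemma 2(a) therefore provides an unbiased random version $\hat A(x)$ of $\tilde A(x)$. It is a combination of $q+1$ strings of weight at most $(q+1)k$, whose absolute coefficients sum to at most $2^{q+2}$. We use independent versions $\hat A$ and $\hat A'$ for the two times, which leaves the mean unchanged.

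**Step 4: Replacement of the state.** We use classical shadows [HKP20]. For a string $Q$ of weight $|Q|$ and one record, take $3^{|Q|}$ times the product of the outcomes on its support if the bases match $Q$, and zero otherwise. Let $\hat\rho(Q)$ be the average of these unbiased estimates, and extend $\hat\rho$ linearly.

Let $C_1$ be a large constant depending on $(k,\beta)$. By Hoeffding's inequality and a union bound, $e^{Cq}\log(n/\delta)$ copies ensure that, with probability at least $1-\delta/2$,
$$|\hat\rho(Q)-\operatorname{tr}(\rho Q)|\le\lambda e^{-C_1q}\qquad\text{whenever }|Q|\le(2q+3)k.$$
This event does not depend on $h$, and it implies part (i). Outside the truncation events, the procedure outputs
$$\hat s_P=\operatorname{Re}\Big[\omega\,\hat\rho\big([P,\hat A(\tau+\nu)]\,\hat A'(\tau+\nu')\big)\Big].$$
The absolute Pauli coefficients of $[V,\hat A]\hat A'$ sum to at most $4\beta(q+1)k\,4^{q+2}$, because only terms of $V$ that overlap a string can fail to commute with it. Thus the last replacement costs at most $\lambda/4$ when $C_1$ is large enough.

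Finally, $\|\hat s\|_\infty\le e^{Cq}$. Computing $\hat s$ requires $O(Mq^2)$ values of $\hat\rho$, each obtained by one pass through the records. This gives the stated running time. ∎

## 5 Discussion

We have shown that neither bounded degree nor a known graph is needed to learn a quantum Hamiltonian efficiently at a fixed temperature. An exponential moment of the energy injected by local operators is enough. Such a bound holds for all Hamiltonians of bounded local strength, and for typical mean-field spin glasses.

Our bounds are not sharp in every parameter. On known lattices, the algorithms of [CAN25, Yan26] are much more efficient. The exponent in Corollary 1(a) is linear in $\beta$, and the one in part (b) is exponential in $kB$. We do not know whether either can be made independent of the temperature, as in the classical case. Theorem 3 gives polynomial dependence on $1/\varepsilon$ and logarithmic dependence on $n$ by two different procedures, and attaining both at once for dense models remains open.

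## A Proof of Proposition 1

**Properties of the weight:** We have $|\gamma(t+iu)|=e^{u^2/2}\gamma(t)$, and the Fourier transform of $m$ is $e^{-x^2/2}/\cosh(x/4)$. Together with $m(\bar z)=\overline{m(z)}$, these facts give
$$|m(t+iu)|\le Ce^{-|t|}\quad\text{for }|u|\le\tfrac14,\qquad\operatorname{Re}m(t\pm i/4)=\gamma(t). \tag{13}$$
For $|\operatorname{Im}z|<1/4$, analytic continuation from the real axis shows that $m(z)=\mathbb E\big[2/\cosh(2\pi(z-\Gamma))\big]$. We also have the elementary inequalities
$$\operatorname{Re}\frac1{\cosh(x+i\phi)}\ge\frac{\cos\phi}{\cosh x}\quad\text{for }|\phi|<\frac\pi2,\qquad\cosh(x+x')\le e^{|x|}\cosh x'.$$
They imply that
$$\operatorname{Re}m(t+iu)\ge m(0)\cos(2\pi u)\,e^{-2\pi|t|}\qquad\text{for }|u|<\tfrac14. \tag{14}$$

**Proof of the identity (2):** For $u\in[0,1/4]$, define
$$I(u)=\int m(t)\operatorname{tr}\Big(Y(t)\,\rho^{1/2-2u}\,a(t+2iu)\,\rho^{1/2+2u}\Big)dt .$$
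The matrix factors are entire in $t$ and bounded on horizontal strips. The bound (13) therefore permits differentiation under the integral and the contour shifts below.

Since $Y(t)$ is anti-Hermitian and $a(t)$ is Hermitian, $\operatorname{Re}I(0)=0$. Shifting $t$ to $t-i/4$ shows that $\operatorname{Re}I(1/4)=\Lambda_A(h)$. Moreover,
$$\frac d{du}\Big(\rho^{1/2-2u}a(t+2iu)\rho^{1/2+2u}\Big)=-2\rho^{1/2-2u}\,Y(t+2iu)\,\rho^{1/2+2u}.$$
Substitute this derivative, shift $t$ to $t-iu$, and use $Y(t-iu)=-Y(t+iu)^\dagger$. The result is
$$I'(u)=2\int m(t-iu)\,\|F(t+iu)\|_2^2\,dt .$$
We integrate the real part over $u\in[0,1/4]$. Since $F(z)^\dagger=-F(\bar z)$, this gives the identity (2). Non-negativity follows from the bound (14).

**Proof of the bound (3):** Let $d=1/4-|u|$. On the disc of radius $d/2$ about $t+iu$, the bound (14) gives $\operatorname{Re}m\ge d\,e^{-2\pi|t|}/C$. The function $\|F\|_2^2$ is subharmonic, so its value at the center is at most its average over the disc. Hence $\Lambda_A(h)\ge d^3e^{-2\pi|t|}\|F(t+iu)\|_2^2/C$. ∎

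## B Proof of Lemma 1

For part (a), let $S$ be the support of $P$. We have $[V,A]A=2\sum_Qv_QQ$, where the sum is over strings that anticommute with $A$. Every $Q\succeq P$ appears in this sum. Averaging over conjugations by the $4^{|S|}$ Pauli strings $R$ on $S$ retains $PQ$ if $Q\succeq P$, and annihilates it otherwise. Consequently,
$$2\varphi_P(v)=4^{-|S|}\sum_R\operatorname{tr}\big(\rho\,(RP)\,[V,A]\,(AR)\big).$$
Both $RP$ and $AR$ are Pauli strings on $S$ up to phases, which proves part (a).

For part (b), let $e_*=\max_P|\varphi_P(v)|$, and let $v_j^*$ be the largest value of $|v_P|$ over strings of weight $j$. A string has at most $(3n)^l/l!$ extensions to $l$ additional qubits. Therefore
$$v_j^*\le e_*+\sum_{l=1}^{k-j}\frac{(3n)^l}{l!}\,v_{j+l}^*.$$
Since $\frac16+(e^{1/2}-1)<1$, downward induction from $j=k$ gives $v_j^*\le(6n)^{k-j}e_*$. ∎

## C Proof of Lemma 2

This lemma combines standard nested-commutator estimates [AKL16] with a Lieb–Robinson argument [LR72].

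For part (a), start from $A$. Before step $j$, the sample is a multiple of a string $Q$ of weight at most $jk$. Select each $P$ that anticommutes with $Q$ with probability $2|h_P|/(j\kappa)$. These probabilities sum to at most one. If $P$ is selected, multiply the sample on the left by $\kappa\operatorname{sign}(h_P)P$. If nothing is selected, set the sample to zero. In conditional expectation, this step applies $L/j$, which proves part (a).

For part (b), let $|y|\le1/(2\kappa)$. The Taylor series of $A(iy)$ and part (a) give
$$\|A(iy)\|\le\sum_{j\ge0}2^{-j}=2,\qquad\operatorname{Lip}(A(iy))\le\sum_{j\ge0}2(j+1)k\,2^{-j}=8k.$$
It remains to evolve $X=A(iy)$ in real time, which preserves its operator norm. For a single-qubit Pauli operator $\sigma$,
$$\frac d{dt}[\sigma,X(t)]=i\big[H,[\sigma,X(t)]\big]+i\big[[\sigma,H],X(t)\big].$$
Let $c_j(t)$ be the maximum of $\|[\sigma,X(t)]\|$ over Pauli operators on qubit $j$. The first term above generates an isometry. For $t\ge0$, the Leibniz rule therefore gives
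$$c_j(t)\le c_j(0)+2\int_0^t\sum_{P:\ j\in\operatorname{supp}P}|h_P|\sum_{l\in\operatorname{supp}P}c_l(t')\,dt'.$$
Summing over $j$ yields
$$\operatorname{Lip}(X(t))\le\operatorname{Lip}(X)+\kappa\int_0^t\operatorname{Lip}(X(t'))\,dt'.$$
Grönwall's inequality proves the claim for $t\ge0$, and replacing $H$ by $-H$ proves it for $t<0$. ∎
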